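# ADJUSTMENT SPEEDS FOR BEST RESPONSE DYNAMICS AND A CONVERSE TO ROBINSON'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We keep the true best responses of a zero sum game and change only the speeds of adjustment. Suitable speeds give convergence for every Lipschitz, strictly quasiconcave-strictly quasiconvex payoff. Other speeds give exponential decay of the duality gap for payoffs defined implicitly by a smooth, decreasing family of concave-convex functions.

We then consider finite games whose outcomes are lotteries, ranked by a strictly increasing function $\Phi$. For smooth $\Phi$ with positive partial derivatives, we find all smooth weights $N$ of the anticipated lottery for which weighted fictitious play converges in every game from every prior: $N\nabla\Phi$ must be constant on the level sets of $\Phi$. Such weights exist exactly when $\Phi$ is both quasiconcave and quasiconvex. For merely continuous $\Phi$, ordinary fictitious play has this convergence property if and only if $\Phi$ represents expected utility. Every failure already occurs in a $3\times3$ game.

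## 1. INTRODUCTION

Barron, Goebel and Jensen [2] investigated whether the best response dynamics

$$\dot x\in BR_1(y)-x,\qquad \dot y\in BR_2(x)-y \tag{1.1}$$

can find a saddle point of a payoff $U:X\times Y\to\mathbb R$ that is not concave-convex. Here $X,Y$ are compact and convex, $BR_1(y)=\arg\max_xU(x,y)$ and $BR_2(x)=\arg\min_yU(x,y)$. Put

$$f(y)=\max_xU(x,y),\qquad g(x)=\min_yU(x,y),\qquad V(x,y)=f(y)-g(x).$$

For concave-convex $U$, Hofbauer and Sorin [11] proved that $\dot V\le -V$; see [10] for matrix games. This implies Robinson's theorem [16] that Brown's fictitious play [5] converges in zero sum matrix games.

Saddle points exist under the weaker hypothesis of Sion [18] that $U$ is quasiconcave-quasiconvex. The approach of [2] to this case replaces the best responses by those of regularized envelopes of $U$, and takes the existence of a saddle value as given. An example in [2], which relies on ties, shows that (1.1) itself may cycle.

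Our goal is to keep the best responses and determine what the *speeds* must be. Their role is visible in a ratio $U=A/B$ of bilinear functions with $B>0$. If $\alpha,\beta$ are the current best responses and $w=U(\alpha,\beta)$, then along (1.1)

$$\dot f=\frac{B(\alpha,\beta)}{B(\alpha,y)}(w-f),\qquad \dot g=\frac{B(\alpha,\beta)}{B(x,\beta)}(w-g).$$

The term $w$ cancels from $\dot V$ only when the two denominators agree. A change of speeds can remove them.

Section 2 gives two convergence theorems, in continuous and discrete time, neither of which assumes a saddle value. In the first, a player revises her belief about the opponent only when her payoff is worse than she anticipated. This works for every Lipschitz, strictly quasiconcave-strictly quasiconvex $U$. The second allows ties and gives an exponential rate in continuous time. It applies when $U$ solves $u(x,y,U)=0$, where $u$ is $C^1$, concave-convex in $(x,y)$, and has negative derivative in its last variable. We make no claim for arbitrary quasiconcave-quasiconvex payoffs with ties.

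Our main result is a complete classification for finite zero sum games whose outcomes are lotteries. The lotteries are ranked by a function $\Phi$, not necessarily linear, that strictly respects stochastic dominance. Each player weights a new observation by $N(m)$, where $m$ is the lottery she anticipates. Let $\Phi$ be $C^2$ with positive partial derivatives, and let $N>0$ be $C^1$. Theorem 5.2 states that

*weighted fictitious play converges in every game, from every prior, if and only if $N\nabla\Phi$ is constant on each level set of $\Phi$.*

A successful weight therefore exists precisely when all the games satisfy Sion's hypothesis. It is then $1/|\nabla\Phi|$, up to a factor depending only on $\Phi$.

For $N\equiv1$ we need no smoothness. By Theorem 5.3, among continuous, strictly increasing preferences, *Robinson's theorem holds only for expected utility*, so it is equivalent to the independence axiom. In both theorems, failure occurs in a $3\times3$ game, for an open set of priors, all sufficiently small steps, and every way of breaking ties. Sections 4 and 5 construct these games.

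Preferences that are both quasiconcave and quasiconvex are the betweenness preferences of Dekel [8] and Chew [6], who gave their implicit representation. Our notion of equilibrium is the pure-response form of Crawford's equilibrium in beliefs [7]. The closest work on learning is by Liang, Mohammadi and Zhang [14]. They study fictitious play with nonlinear evaluations when one player has two actions, and exhibit nonconvergence in a $2\times3$ game between a conditional value-at-risk player and a risk-neutral player.

The idea of learning faster when losing is due to Bowling and Veloso [4]. Constant unequal speeds in concave games are treated by Ghosh [9]. Leslie, Perkins and Xu [13] handle the nonlinear payoffs of stochastic games differently, through slowly adjusted auxiliary values. The use of linear return maps for fictitious play goes back to Shapley [17]; see also [12]. Our cycle is a perturbation of a neutral cycle in the conservative flow associated with a zero sum matrix game, as studied in [15, 19].

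## 2. SPEEDS THAT GIVE CONVERGENCE TO A SADDLE

Let $X,Y$ be compact convex subsets of Euclidean spaces and let $U$ be continuous. Then $V\ge0$, and the zeros of $V$ are the saddle points.

Our dynamics have the form $\dot z\in\mathcal F(z)$, with $z=(x,y)$. In each case $\mathcal F$ is upper semicontinuous with nonempty compact convex values, and $z+\gamma\mathcal F(z)\subset X\times Y$ for small $\gamma>0$, uniformly in $z$. An *Euler sequence* is a sequence in $X\times Y$ with

$$z^{n+1}\in z^n+\gamma_n\mathcal F(z^n),\qquad \gamma_n>0,\quad\gamma_n\to0,\quad\sum\gamma_n=\infty.$$

We interpolate it linearly, the $n$th step taking time $\gamma_n$. We use the standard closure theorem [1, Chapter 1, Section 4], as in [3]: on a compact interval, a uniform limit of solutions, or of Euler polygons whose steps tend to zero, is a solution. In particular, solutions exist from every point for all time.

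**Lemma 2.1.** *Suppose that every solution on $[0,1]$ satisfies $V(z(1))\le V(z(0))$, with strict inequality if $V(z(0))>0$. Then $V\to0$ along every solution and every Euler sequence. Thus saddle points exist, and the distance to the saddle set tends to zero.*

*Proof.* Choose $t_k\to\infty$ with $V(z(t_k))\to L:=\limsup_{t\to\infty}V(z(t))$. A subsequence of the paths $z(t_k-1+\cdot)$ converges uniformly on $[0,1]$ to a solution $\bar z$. Since $V(\bar z(0))\le L=V(\bar z(1))$, the hypothesis forces $L=0$. Compactness gives the rest. $\square$

Suppose first that $U$ is strictly quasiconvex in $y$, meaning that

$$U(x,(1-s)y+sy')<\max\{U(x,y),U(x,y')\}\qquad(y\ne y',\ 0<s<1),$$

and strictly quasiconcave in $x$. The best responses $\alpha=\alpha(y)$ and $\beta=\beta(x)$ are then unique and continuous.

Regard $y$ as the first player's belief. She anticipates $f(y)$ and receives $w=U(\alpha,\beta)$. The second player anticipates paying $g(x)$ and pays $w$. Let each revise at a speed equal to the disappointment:

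$$\dot x=(w-g(x))_+(\alpha-x),\qquad \dot y=(f(y)-w)_+(\beta-y). \tag{2.1}$$

**Theorem 2.2.** *If $U$ is Lipschitz, strictly quasiconcave in $x$ and strictly quasiconvex in $y$, then it has a unique saddle point. Every solution and every Euler sequence of (2.1) converges to it.*

*Proof.* Consider a solution and a time $t$ at which $w<f$. Then $\beta\ne y(t)$. Integrating the equation for $y$ gives, for small $h>0$,

$$y(t+h)=(1-s_h)y(t)+s_h\beta_h,\qquad 0<s_h<1,$$

where $\beta_h\in Y$ is an average of $\beta(x(\cdot))$ over $[t,t+h]$. Put $\alpha_h=\alpha(y(t+h))$. As $h\downarrow0$ we have $\beta_h\to\beta$ and $U(\alpha_h,\beta_h)\to w<f(y(t))$. Hence, for small $h$,

$$f(y(t+h))<\max\{U(\alpha_h,y(t)),U(\alpha_h,\beta_h)\}\le f(y(t)).$$

At a time with $w\ge f$ we have $\dot y=0$, so $f\circ y$ has derivative zero because $f$ is Lipschitz. The Lipschitz function $f\circ y$ is therefore nonincreasing, and it drops immediately after any time at which $w<f$.

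Likewise, $g\circ x$ is nondecreasing and rises immediately after any time at which $w>g$. If $V>0$, then $w<f$ or $w>g$, so Lemma 2.1 applies. The saddle set is a product and best responses are unique, so it is a single point. $\square$

Mixed extensions of finite games have ties. For them we use a different rule.

**Definition 2.3.** The payoff $U$ is *implicitly concave-convex* if it takes values in a compact interval $I$ and

$$u(x,y,U(x,y))=0,$$

where $u(x,y,c)$ is $C^1$ on $X\times Y\times I$, concave in $x$, convex in $y$, and satisfies $0<\underline n\le-\partial_cu\le\overline n$. The associated *weight* is

$$N(x,y)=-\partial_cu(x,y,U(x,y)).$$

Such a $U$ is Lipschitz. It is quasiconcave-quasiconvex because $U(x,y)-c$ has the sign of $u(x,y,c)$. The weighted dynamics are

$$(\dot x,\dot y)\in\operatorname{co}\Big\{\big(N(x,\beta)(\alpha-x),\ N(\alpha,y)(\beta-y)\big):\alpha\in BR_1(y),\ \beta\in BR_2(x)\Big\}. \tag{2.2}$$

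The convex hull is taken over pairs, so it allows correlated choices at ties. This is needed for the discrete process.

**Theorem 2.4.** *If $U$ is implicitly concave-convex, every solution of (2.2) satisfies*

$$V(x(t),y(t))\le e^{-\underline n^2t/\overline n}\,V(x(0),y(0)).$$

*Every solution and every Euler sequence converges to the saddle set.*

*Proof.* Fix a time $t$ at which $x,y,f\circ y,g\circ x$ are differentiable and (2.2) holds. There are finitely many best response pairs $(\alpha_k,\beta_k)$ and probabilities $\pi_k$ such that

$$\dot x=\sum_k\lambda_k(\alpha_k-x),\qquad \dot y=\sum_l\mu_l(\beta_l-y),$$

where $\lambda_k=\pi_kN(x,\beta_k)$ and $\mu_l=\pi_lN(\alpha_l,y)$.

The function $s\mapsto u(\alpha_k,y(s),f(y(s)))$ is nonpositive and vanishes at $t$, so its derivative there is zero. By convexity in $y$,

$$N(\alpha_k,y)\dot f=D_yu(\alpha_k,y,f)\dot y\le\sum_l\mu_l\,u(\alpha_k,\beta_l,f).$$

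In the same way,

$$N(x,\beta_l)\dot g\ge\sum_k\lambda_k\,u(\alpha_k,\beta_l,g).$$

Multiply the first inequality by $\lambda_k$ and sum over $k$. Multiply the second by $\mu_l$ and sum over $l$. The resulting coefficients of $\dot f$ and $\dot g$ are the same number,

$$Q=\sum_k\pi_kN(\alpha_k,y)N(x,\beta_k).$$

Subtracting and using $f\ge g$, we obtain

$$Q\dot V\le\sum_{k,l}\lambda_k\mu_l\big[u(\alpha_k,\beta_l,f)-u(\alpha_k,\beta_l,g)\big]\le-\underline n\,V\sum_k\lambda_k\sum_l\mu_l.$$

Since $Q\le\overline n\sum\lambda_k$ and $\sum\mu_l\ge\underline n$, we have $\dot V\le-(\underline n^2/\overline n)V$ almost everywhere. Integrate, and apply Lemma 2.1. $\square$

## 3. EXAMPLES

**Example 1.** If $U$ is $C^1$ and concave-convex, take $u=U-c$. Then (2.2) is (1.1), and we recover the estimate of [11].

More generally, let $U=A/B$, where $A$ is $C^1$ and concave-convex and $B>0$ is affine in each variable. Taking $u=A-cB$ gives the weight $N=B$. This includes von Neumann's ratio games.

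**Example 2.** This example is the setting of the classification. Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Assume that it has a least element $\underline m$ and a greatest element $\overline m$ in the coordinatewise order.

Lotteries on $d+1$ ranked prizes, described by their tail probabilities, form the set $\{1\ge m_1\ge\dots\ge m_d\ge0\}$. The order is then first order stochastic dominance. A cube of state-contingent payoffs is another possible $K$.

A *preference* is a continuous $\Phi:K\to\mathbb R$ with $\Phi(m)<\Phi(m')$ whenever $m\le m'$ and $m\ne m'$. We say that:

- $\Phi$ is *smooth* if it is $C^2$ near $K$ and all its partial derivatives are positive on $K$;
- $\Phi$ satisfies *betweenness* if it is quasiconcave and quasiconvex;
- $\Phi$ is an *expected utility* preference if it is a strictly increasing function of a linear functional.

A *weight* is a positive $C^1$ function $N$ defined near $K$.

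A *game* is a finite matrix $M$ with entries in $K$. For mixed strategies $x,y$ put

$$M(x,y)=\sum_{i,j}x_iy_jM_{ij},\qquad U(x,y)=\Phi(M(x,y)).$$

All these payoffs are quasiconcave-quasiconvex exactly when $\Phi$ satisfies betweenness. For necessity, consider games with one column or one row.

A *best row* against $y$ maximizes $\Phi(M(e_i,y))$, and a *best column* against $x$ minimizes $\Phi(M(x,e_j))$. The pair $(x,y)$ is an *equilibrium* if $x$ is supported on best rows and $y$ on best columns. The set of equilibria is closed.

**Definition 3.1.** *$N$-fictitious play* is the process

$$\begin{aligned}x^{n+1}&=x^n+\gamma_nN(M(x^n,e_{j_n}))\,(e_{i_n}-x^n),\\ y^{n+1}&=y^n+\gamma_nN(M(e_{i_n},y^n))\,(e_{j_n}-y^n).\end{aligned} \tag{3.1}$$

Here $i_n$ is a best row against $y^n$ and $j_n$ is a best column against $x^n$. The steps satisfy $0<\gamma_n\le1/\max_KN$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

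It *converges* in $M$ if every such sequence approaches the set of equilibria. It *cycles* in $M$ if there are $\bar\gamma>0$ and a nonempty open set of initial beliefs such that every sequence starting there, with steps at most $\bar\gamma$, has no limit and stays in a compact set containing no equilibrium.

*Ordinary* fictitious play is the case $N\equiv1$. With $\gamma_n=1/(n+n_0)$ it is Brown's process with a prior, whose weight is set by $n_0$.

Write $L_c=\{m\in K:\Phi(m)=c\}$. The two extreme level sets are $\{\underline m\}$ and $\{\overline m\}$.

**Lemma 3.2.** *For every other level set, $L_c\cap\operatorname{int}K$ is connected and dense in $L_c$.*

*Proof.* The function $\Phi$ increases strictly along the broken line from $\underline m$ through $m$ to $\overline m$. Let $P_c(m)$ be the unique point of level $c$ on this line. The map $P_c:K\to L_c$ has closed graph and is therefore continuous. It fixes $L_c$ and preserves the interior of $K$. Hence $L_c\cap\operatorname{int}K=P_c(\operatorname{int}K)$, which proves both claims. $\square$

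For a smooth preference, the decisive condition will be

$$N\nabla\Phi\ \text{ is constant on each level set of }\Phi. \tag{3.2}$$

**Lemma 3.3.** *Let $\Phi$ be smooth and let $N$ satisfy (3.2). Then $\Phi$ satisfies betweenness. Moreover, there is an increasing diffeomorphism $\Psi$ such that, in every game, $\Psi\circ U$ is implicitly concave-convex with weight $N(M(x,y))$. Consequently $N$-fictitious play converges in every game.*

*Proof.* Let $m(c)$ be the point of level $c$ on $[\underline m,\overline m]$, and put

$$\ell(m,c)=N(m(c))\,\nabla\Phi(m(c))\cdot(m-m(c)).$$

This function is $C^1$ and affine in $m$. For a nonextreme level, $L_c\cap\operatorname{int}K$ is a connected hypersurface with constant normal direction. By Lemma 3.2, $\ell(\cdot,c)$ therefore vanishes on $L_c$. The same is trivially true at the extreme levels. Comparing $m$ with $P_c(m)$ in the coordinatewise order gives

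$$\operatorname{sign}\ell(m,c)=\operatorname{sign}(\Phi(m)-c). \tag{3.3}$$

This proves betweenness. Differentiating $\ell(m,\Phi(m))=0$ and using (3.2), we find

$$\partial_c\ell(m,\Phi(m))=-N(m), \tag{3.4}$$

first in the interior and then, by continuity, on $K$.

We must also make the derivative in $c$ negative away from the level set. Fix $c$. The image of $K$ under the affine map $(\ell,\partial_c\ell)$ is compact and convex. By (3.3) and (3.4), it meets the vertical axis but misses the ray $\{0\}\times[0,\infty)$. Strict separation yields a number $\chi$ with

$$\partial_c\ell+\chi\ell<0\quad\text{on }K.$$

The same $\chi$ works at nearby levels, and the admissible numbers at each level form a convex set. A partition of unity therefore gives a continuous choice $\chi(c)$. Choose $\psi>0$ and $\Psi$ with $\psi'=\chi\psi$ and $\Psi'=\psi$, and define

$$u(x,y,\Psi(c))=\psi(c)\,\ell(M(x,y),c).$$

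This function is affine in each of $x,y$. Its derivative in the last variable is $\partial_c\ell+\chi\ell<0$, which equals $-N(M(x,y))$ where $u=0$. Thus Definition 2.3 holds for $\Psi\circ U$.

By (3.3), the best response sets of $U$ are the faces spanned by the best rows and best columns. So equilibria and saddle points coincide, and (3.1) is an Euler sequence of (2.2). Apply Theorem 2.4. $\square$

**Lemma 3.4.** *If $\Phi$ is smooth and satisfies betweenness, then (3.2) holds exactly when $N|\nabla\Phi|$ is a function of $\Phi$. In particular it holds for $N=1/|\nabla\Phi|$.*

*Proof.* At a nonextreme level $c$, a hyperplane separates the convex sets $\{\Phi<c\}$ and $\{\Phi>c\}$. Each point of $L_c$ lies in the closure of both, hence in this hyperplane. The vector $\nabla\Phi/|\nabla\Phi|$ has positive coordinates and is normal to the hyperplane on $L_c\cap\operatorname{int}K$. It is therefore constant there, and by density on $L_c$. $\square$

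## 4. A CYCLE NEAR ROCK-PAPER-SCISSORS

We now analyze a model system. Section 5 realizes it in a game whenever (3.2) fails.

Indices of rows, columns and coordinates are taken modulo $3$. Let $H=\{p\in\mathbb R^3:p_0+p_1+p_2=0\}$ and

$$a=(\theta,1,1),\qquad b=(1+\eta,1,1),\qquad 0\le\theta\le1,\quad|\eta|\le\eta_0,$$

where $\eta_0>0$ is a small absolute constant. In this section $c$ and $C$ denote positive constants independent of $\theta$ and $\eta$.

The state is $z=(p,q)\in H\times H$. Row $i$ and column $j$ produce the velocity

$$\omega_{ij}=\big(b_j^{-1}(e_j-e_{j-1}),\ e_{i+1}-e_i\big).$$

Their *defects* at $z$ are, respectively,

$$\max_k(a_ip_k-a_kp_i)\qquad\text{and}\qquad\max_k(b_jq_k-b_kq_j).$$

For $\theta>0$, zero defect means that $i$ maximizes $p_i/a_i$, or that $j$ maximizes $q_j/b_j$. Let $\Omega_\varepsilon(z)$ be the convex hull of those $\omega_{ij}$ for which both defects are at most $\varepsilon$.

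We look for paths that use $(k,k)$ for a time $s_k$ and then $(k,k+1)$ for a time $t_k$, for $k=0,1,2,\dots$. Put

$$E_k(a)=a-(a_0+a_1+a_2)e_{k+1},$$

and define $E_k(b)$ in the same way. Row $k$ is to be adopted at $p=F_kE_k(a)$, and column $k$ at $q=G_kE_k(b)$. The sequences $F_k,G_k,s_k,t_k$ are not assumed periodic.

Comparing coordinates gives the identity

$$\begin{aligned}F'E_{k+1}(a)-FE_k(a)={}&[a_{k-1}F+(a_k+a_{k+1})F'](e_k-e_{k-1})\\&+[(a_{k-1}+a_k)F+a_{k+1}F'](e_{k+1}-e_k),\end{aligned} \tag{4.1}$$

and likewise for $b$. Computing each duration once from $p$ and once from $q$ leads to

$$t_{k-1}=b_k[(a_{k+1}+a_{k-1})F_{k-1}+a_kF_k]=b_{k-1}G_k+(b_k+b_{k+1})G_{k+1}, \tag{I$_k$}$$

$$s_k=b_k[a_{k-1}F_k+(a_k+a_{k+1})F_{k+1}]=(b_{k-1}+b_k)G_k+b_{k+1}G_{k+1}. \tag{II$_k$}$$

Given $w=(F_{-1},G_0,F_0)$, these equations successively determine $G_1,F_1,G_2,F_2,\dots$. We identify $w$ with the state

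$$p=F_0E_0(a),\qquad q=G_0E_0(b)+t_{-1}(e_0-e_2).$$

This is a linear isomorphism from $\mathbb R^3$ onto $\Sigma=\{(p,q):p_0=\theta p_2\}$. Let $Z_w$ be the path from this state with the stated actions and durations. We count time $0$ as a change of row.

**Lemma 4.1.** *As long as the $F_k,G_k$ lie between fixed positive bounds, $Z_w$ changes actions at the prescribed points, its phases last at least $c$, and $|q|\ge c$. Each row not in use has defect at least $c$ times the distance in time to the nearest change of row. The same holds for columns.*

*Proof.* The statements about points and durations follow from (4.1), $(\mathrm I_k)$ and $(\mathrm{II}_k)$.

While row $k$ is used, $p$ traverses two segments from $F_kE_k(a)$ to $F_{k+1}E_{k+1}(a)$. At their common corner,

$$p_{k-1}=-(a_k+a_{k+1})F_{k+1}<0,\qquad p_{k+1}=-(a_{k-1}+a_k)F_k<0.$$

For $i\ne k$ we have $a_i+a_k\ge1$, so the linear function $a_ip_k-a_kp_i$ is at least $c$ at the corner. It is nonnegative at both endpoints. This proves the bound for rows, and the argument for columns is the same. Finally, while column $k$ is used, $q_k\ge b_k\min(G_k,G_{k+1})$. $\square$

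One round takes the time $T(w)=\sum_{k=0}^2(s_k+t_k)$ and ends at $Rw=(F_2,G_3,F_3)\in\Sigma$. Both $T$ and $R$ are linear in $w$ and depend smoothly on $(\theta,\eta)$.

**Lemma 4.2.** *If $\eta_0$ is small, $R$ has a simple real eigenvalue $\rho$ near $1$, with an eigenvector that generates positive $F_k,G_k$. The other two eigenvalues are nonreal and have modulus $\rho^{-1/2}$. Moreover,*

$$\rho=1+\frac{(2+\theta)(1-\theta)}{4+7\theta+4\theta^2}\,\eta+O(\eta^2). \tag{4.2}$$

*Proof.* Each of the six steps of a round discards the oldest of three variables and appends a new one. Its determinant is the coefficient of the discarded variable in the new one. Hence

$$\det R=\prod_{k=0}^2\frac{b_k(a_{k+1}+a_{k-1})}{b_k+b_{k+1}}\cdot\frac{b_{k-1}+b_k}{b_k(a_k+a_{k+1})}=1.$$

For $\eta=0$ and $\lambda=1+\theta$, the six equations are

$$\begin{aligned}2F_{-1}+\theta F_0&=G_0+2G_1,&\qquad F_0+\lambda F_1&=2G_0+G_1,\\ \lambda F_0+F_1&=G_1+2G_2,&\theta F_1+2F_2&=2G_1+G_2,\\ \lambda F_1+F_2&=G_2+2G_3,&F_2+\lambda F_3&=2G_2+G_3.\end{aligned}$$

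They have the positive constant solution $F_k=3$, $G_k=2+\theta$. Solving them in general gives

$$R=\frac1{16\lambda}\begin{pmatrix}4(4+\theta)&-18\theta&6\theta(4+\theta)\\2(8+7\theta)&4+\theta&5\theta^2-8\\-6\theta/\lambda&9(4+3\theta)/\lambda&(7\theta^2+8\theta-8)/\lambda\end{pmatrix},\qquad \operatorname{tr}R=\frac34+\frac{9\theta}{16\lambda^2}.$$

One eigenvalue is $1$. The other two have product $1$ and sum in $[-\tfrac14,0)$, so they are nonreal. All claims except (4.2) now follow by continuity and compactness in $\theta$.

To prove (4.2), let $\mathrm I_k$ and $\mathrm{II}_k$ also denote the expression in $F$ minus the expression in $G$ in the corresponding equation. Set

$$\mathcal L=(1+2\theta)(\mathrm{II}_0-\mathrm I_1)+(2+\theta)(\mathrm{II}_1-\mathrm I_0)+3\theta(\mathrm{II}_2-\mathrm I_2).$$

For $\eta=0$ we have, identically in the nine variables,

$$\mathcal L=J(F_2,G_3,F_3)-J(F_{-1},G_0,F_0),$$

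where $J(\xi_1,\xi_2,\xi_3)=2(2+\theta)\xi_1+3\theta\xi_2+3\theta\lambda\xi_3$. On the constant sequence above, $J=3(4+7\theta+4\theta^2)$. On the same sequence, for general $\eta$,

$$\mathrm I_k=\mathrm{II}_k=(2+\theta)(3b_k-b_0-b_1-b_2),\qquad\text{so}\qquad\mathcal L=-3(2+\theta)(1-\theta)\eta.$$

Now evaluate $\mathcal L$ on the sequence generated by the eigenvector, normalized to differ from the constant sequence by $O(\eta)$. We get

$$0=3(4+7\theta+4\theta^2)(\rho-1)-3(2+\theta)(1-\theta)\eta+O(\eta^2),$$

which is (4.2). $\square$

Normalize the eigenvector $w^*$ by $T(w^*)=1$, and let $\Sigma'$ be the complementary invariant plane. Choose a norm on $\Sigma'$ in which $R$ multiplies lengths by $\rho^{-1/2}$, scaled so that $|T(w')|\le\|w'\|/4$. Extend it by

$$\|sw^*+w'\|=|s|+\|w'\|\qquad(w'\in\Sigma').$$

The eigenvalues are simple on a compact set of parameters, so these norms can be chosen uniformly equivalent to the Euclidean norm.

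Fix an absolute $r\in(0,\tfrac14]$ so small that, on

$$\mathcal B=\{w\in\Sigma:\|w-w^*\|\le r\},$$

the $F_k,G_k$ with $k\le10$ lie between fixed positive bounds. If $r$ and $\eta_0$ are small, three rounds take longer than time $2$. Thus Lemma 4.1 applies to $Z_w$ on $[0,2]$ for all $w\in\mathcal B$. Also $\tfrac34\le T(w)\le\tfrac54$.

**Lemma 4.3.** *Let $w\in\mathcal B$ and let $\varepsilon$ be below a suitable absolute constant. Suppose that a Lipschitz path $Z$ satisfies*

$$|Z(0)-w|\le\varepsilon,\qquad\operatorname{dist}(\dot Z,\Omega_\varepsilon(Z))\le\varepsilon\quad\text{a.e. on }[0,2].$$

*Then $|Z-Z_w|\le C\varepsilon$ on $[0,2]$. Moreover, $Z$ meets $\Sigma$ at a time $T(w)+O(\varepsilon)$, at a point $Rw+O(\varepsilon)$.*

*Proof.* Cut $[0,2]$ at the midpoints of the phases of $Z_w$. This gives a bounded number of intervals. On each of them, one player is at a distance at least $c$ in time from all of his changes. Suppose it is the column player; the other case is symmetric.

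Assume that the error $|Z-Z_w|$ is $O(\varepsilon)$ at the left endpoint. By Lemma 4.1, while the error is below a fixed constant, only the column used by $Z_w$ has defect at most $\varepsilon$ at $Z$. The $p$-component of $\omega_{ij}$ depends only on $j$, so the error in $p$ remains $O(\varepsilon)$.

By Lemma 4.1 again, a row not used by $Z_w$ can then have defect at most $\varepsilon$ only within time $O(\varepsilon)$ of a change of row. The error in $q$ thus also remains $O(\varepsilon)$. For small $\varepsilon$ the fixed constant is never reached. Induction over the intervals proves the first claim.

Along $Z_w$, the function $p_0-\theta p_2$ vanishes at time $T(w)$ and has slope $(1+\theta)/b_0$ on both sides of that time. The intermediate value theorem gives the second claim. $\square$

For $\theta<1$ and small $\eta>0$, (4.2) shows that

$$\mu:=\rho-1>0,\qquad\mu\to0\ \text{ as }\eta\downarrow0.$$

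The model paths then spiral outward. The damping term in the best response dynamics turns this spiral into a trap of size $\mu$.

**Lemma 4.4.** *There is an absolute $\delta>0$ with the following property. For every $\theta\in[0,1)$ and every sufficiently small $\eta>0$, there are $\varepsilon>0$ and a nonempty open set $O\subset H\times H$ such that every locally Lipschitz path $z:[0,\infty)\to H\times H$ with $z(0)\in O$ and*

$$\operatorname{dist}(\dot z+z,\Omega_\varepsilon(z))\le\delta|z|+\varepsilon\quad\text{a.e.} \tag{4.3}$$

*satisfies $c\mu\le|q(t)|\le|z(t)|\le C\mu$ for all $t$, and has no limit.*

*Proof.* We may assume $\mu,\delta\le1$. Define

$$\Pi(w)=\frac{Rw}{1+\mu T(w)}.$$

For $w=w^*+sw^*+w'\in\mathcal B$ with $w'\in\Sigma'$, a direct calculation gives

$$\Pi(w)-w^*=\frac{(s-\mu T(w'))w^*+Rw'}{1+\mu T(w)}.$$

Therefore

$$\|\Pi(w)-w^*\|\le\frac{1+\mu/4}{1+3\mu/4}\,r\le\Big(1-\frac\mu4\Big)r. \tag{4.4}$$

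Take $\varepsilon=\delta\mu^2$ and $O=\{z:|z-\mu w^*|<\delta\mu^2\}$. Suppose that $|z(t_*)/\mu-w|\le\delta\mu$ for some $w\in\mathcal B$, as holds for $t_*=0$. Set

$$Z(\tau)=\frac{1+\mu\tau}{\mu}\,z\big(t_*+\log(1+\mu\tau)\big),\qquad0\le\tau\le2.$$

Then $dZ/d\tau=z+\dot z$ and $|z|\le\mu|Z|$. By (4.3) and Gronwall's inequality, $|Z|\le C$. Defects are positively homogeneous, so $\Omega_\varepsilon(z)\subset\Omega_{3\delta\mu}(Z)$. Thus Lemma 4.3 applies with error $C\delta\mu$.

At the return time supplied by that lemma, $z/\mu$ lies in $\Sigma$ and equals $\Pi(w)+O(\delta\mu)$, with an absolute implied constant. If $\delta$ is a sufficiently small absolute constant, (4.4) puts this point in $\mathcal B$. We can therefore repeat the argument. Each round lasts at least $\log(1+\mu/2)$, so the rounds cover $[0,\infty)$.

The bounds on $q$ and $z$ follow from Lemmas 4.1 and 4.3. In every round the direction of $q$ comes within $O(\delta\mu)$ of the direction of each $E_k(b)$, so $z$ has no limit. $\square$

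It matters below that $\delta$ does not depend on $\theta$, however close $\theta$ is to $1$.

## 5. NO OTHER WEIGHTS WORK

We return to Example 2. Let $m,m'\in\operatorname{int}K$ satisfy $\Phi(m)=\Phi(m')$, and let $v$ be a coordinate vector of $\mathbb R^d$. The equation

$$\Phi(m'+h(t)v)=\Phi(m+tv) \tag{5.1}$$

defines an increasing homeomorphism $h$ between neighborhoods of $0$. It measures how an improvement at $m$ is matched by one at $m'$. For a weight $N$, put $\nu(s)=N(m+s(m'-m))$ for $0\le s\le1$.

**Lemma 5.1.** *There is an absolute $\delta_0\in(0,1]$ such that the following holds for every preference and weight. If $h$ is differentiable at $0$ and*

$$\theta:=h'(0)\frac{N(m)}{N(m')}<1,\qquad\max|\nu'|\le\delta_0\min\nu, \tag{5.2}$$

*then $N$-fictitious play cycles in some $3\times3$ game.*

*Proof.* Use the model of Section 4 with this $\theta$ and a small $\eta>0$. Put $m^{(0)}=m'$ and $m^{(1)}=m^{(2)}=m$. Let $x^*$ be the probability vector proportional to $(1/N(m^{(i)}))_i$, and set

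$$\kappa_i=N(m^{(i)})/\nu(x_0^*)\in[\tfrac12,2].$$

For small $\sigma>0$, define a game by

$$M_{ii}=m^{(i)}+\frac{\sigma\kappa_i}{b_i}v,\qquad M_{i,i+1}=m^{(i)}-\frac{\sigma\kappa_i}{b_{i+1}}v,\qquad M_{i,i+2}=m^{(i)}.$$

Introduce the coordinates

$$p=\sum_jy_jb_j^{-1}(e_j-e_{j-1}),\qquad q=\sum_ix_i\kappa_i(e_{i+1}-e_i).$$

The map $(x,y)\mapsto z=(p,q)$ is an affine bijection from $\{\sum x_i=\sum y_j=1\}$ onto $H\times H$. The point $z=0$ corresponds to the completely mixed pair with $x=x^*$ and $y$ proportional to $b$. Also $|x-x^*|\le C|q|$ with $C$ absolute. In these coordinates,

$$M(e_i,y)=m^{(i)}+\sigma\kappa_ip_iv,\qquad M(x,e_j)=m+x_0(m'-m)-\sigma\frac{q_j}{b_j}v.$$

We first examine the choices. Since $\Phi$ is strictly increasing, the best columns are exactly those of zero defect. Rows $1$ and $2$ are ranked by $p_1$ and $p_2$. For $l=1,2$, row $0$ is compared with row $l$ through the sign of

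$$\sigma\kappa_0p_0-h(\sigma\kappa_lp_l)=\sigma\kappa_0\big(p_0-\theta p_l+o(1)\big).$$

Thus every best row has defect $o(1)$ as $\sigma\to0$, uniformly in the beliefs.

Next we examine the velocities. Interpolate (3.1) linearly, giving the $n$th step the duration $\gamma_nN(M(e_{i_n},y^n))$. These durations have infinite sum. A step from $(x,y)$ using $(i,j)$ has velocity

$$\dot p=b_j^{-1}(e_j-e_{j-1})-p,\qquad\dot q=\Lambda\big(\kappa_i(e_{i+1}-e_i)-q\big),$$

where the right sides are evaluated at the start of the step, and

$$\Lambda=\frac{N(M(x,e_j))}{N(M(e_i,y))}=\frac{\nu(x_0)}{N(m^{(i)})}+O(\sigma).$$

By (5.2),

$$|\Lambda-1|\le\delta_0+O(\sigma),\qquad|\Lambda\kappa_i-1|\le\delta_0|x_0-x_0^*|+O(\sigma).$$

If all steps are at most $\bar\gamma$, it follows that throughout the step

$$|\dot z+z-\omega_{ij}|\le C'\delta_0|z|+O(\sigma+\bar\gamma),$$

with $C'$ absolute. The defects of $i$ and $j$ change by $O(\bar\gamma)$ during the step.

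Choose $\delta_0$ with $C'\delta_0\le\delta$, where $\delta$ comes from Lemma 4.4. Next choose $\eta$ so small that the lemma applies and its ball $|z|\le C\mu$ consists of completely mixed pairs. Finally choose $\sigma$ and $\bar\gamma$ so small that (4.3) holds with the $\varepsilon$ of that lemma.

Every process starting in $O$ then has no limit and remains in the compact set $\{|z|\le C\mu,\ |q|\ge c\mu\}$. At a completely mixed equilibrium all the ratios $q_j/b_j$ agree, which forces $q=0$. So this set contains no equilibrium. $\square$

We can now prove the classification.

**Theorem 5.2.** *Let $\Phi$ be a smooth preference and $N$ a weight. The following are equivalent:*

1. *$N$-fictitious play converges in every game.*
2. *$N$-fictitious play converges in every $3\times3$ game.*
3. *$N\nabla\Phi$ is constant on each level set of $\Phi$.*

*If (3) fails, $N$-fictitious play cycles in some $3\times3$ game. A weight satisfying (3) exists if and only if $\Phi$ satisfies betweenness. In that case the weights satisfying (3) are exactly those for which $N|\nabla\Phi|$ is a function of $\Phi$.*

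*Proof.* Lemma 3.3 shows that (3) implies (1), and (1) implies (2). Since cycling excludes convergence, it remains to derive (3) from the absence of cycling in $3\times3$ games.

Fix an interior point $m$ and a coordinate vector $v$. Let $m'$ be a nearby point of the same level. The second condition of (5.2) holds for both orders of $m,m'$. Differentiating (5.1) gives

$$\theta=\frac{N(m)\,\partial_v\Phi(m)}{N(m')\,\partial_v\Phi(m')}.$$

Lemma 5.1, applied in both orders, forces $\theta=1$. Thus $N\nabla\Phi$ is locally constant on $L_c\cap\operatorname{int}K$, and Lemma 3.2 gives (3). The last two assertions follow from Lemmas 3.3 and 3.4. $\square$

Lemma 5.1 uses only one derivative of the monotone function $h$, at one point. For constant weights this allows us to drop smoothness altogether.

**Theorem 5.3.** *Let $\Phi$ be any continuous, strictly increasing preference. If $\Phi$ is an expected utility preference, ordinary fictitious play converges in every game. Otherwise it cycles in some $3\times3$ game.*

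*Proof.* If $\Phi$ is a strictly increasing function of a linear functional $\ell$, the process and the equilibria are those of the matrix game $(\ell(M_{ij}))$. Convergence is Robinson's theorem; in the form needed here it follows from Theorem 2.4 and Example 1.

Conversely, suppose that there is no cycling in $3\times3$ games. With $N\equiv1$, the second condition of (5.2) always holds. Take any $m,m',v$ and $h$ as in (5.1). At each small $t$ where $h$ is differentiable, Lemma 5.1 applied to $m+tv$ and $m'+h(t)v$ gives $h'(t)\ge1$. Lebesgue's theorem on monotone functions yields

$$h(t_2)-h(t_1)\ge\int_{t_1}^{t_2}h'(t)\,dt\ge t_2-t_1\qquad(t_1<t_2).$$

Exchanging $m$ and $m'$ gives the same inequality for $h^{-1}$. Hence $h(t)=t$ near $0$.

For $\xi\in D:=\operatorname{int}K-\operatorname{int}K$, consider the open convex set

$$K_\xi=\{m:\ m\in\operatorname{int}K,\ m+\xi\in\operatorname{int}K\}.$$

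We have just shown that the zero set of $m\mapsto\Phi(m+\xi)-\Phi(m)$ is open, as well as closed, along each coordinate line in $K_\xi$. Any two points of $K_\xi$ can be joined in $K_\xi$ by a polygon with edges in coordinate directions. The zero set is therefore empty or all of $K_\xi$. By connectedness,

$$S(\xi)=\operatorname{sign}\big(\Phi(m+\xi)-\Phi(m)\big)$$

does not depend on $m\in K_\xi$.

Clearly $S(-\xi)=-S(\xi)$. Subdividing a segment gives $S(\xi)=S(\xi/n)$ for every positive integer $n$. If $S(\xi)=S(\xi')=1$, take $n$ large and make the two steps $\xi/(2n)$ and $\xi'/(2n)$ in succession. This shows that

$$S\big((\xi+\xi')/2\big)=S\big((\xi+\xi')/(2n)\big)=1.$$

Thus $\{S=1\}$ is nonempty, open and midpoint convex, hence convex. It omits $0$, so some linear functional $\ell$ is positive on it, and negative on $\{S=-1\}$. If $S(\xi)=0$, then $S(\xi\pm tv)=\pm1$ for small $t>0$, so $\ell(\xi)=0$.

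We conclude that $\Phi$ and $\ell$ induce the same order on $\operatorname{int}K$. Hence $\Phi=\varphi\circ\ell$ there, with $\varphi$ continuous, bounded and strictly increasing. This identity extends to $K$ by continuity. $\square$

*Remark 5.4.* Let $\Phi$ be smooth and satisfy betweenness, without being an expected utility preference. By (3.3), mixed best responses are mixtures of best rows or best columns. In the game of Lemma 5.1 with $N\equiv1$, the solutions of (1.1) therefore also satisfy (4.3). They fail to converge from an open set of initial points, although the payoff is smooth and quasiconcave-quasiconvex. In the same game, the weight $1/|\nabla\Phi|$ makes the duality gap decay exponentially from every initial point.

For instance, take $\Phi(m)=-m_1/m_2$ on $[1,2]\times[-2,-1]$. We obtain a $3\times3$ ratio game $x^{\mathsf T}Ay/x^{\mathsf T}By$ with positive matrices in which (1.1) and ordinary fictitious play cycle. Weighting each observation by the anticipated denominator restores convergence.
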